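# One Weighted Sum of O(log m) Binary GEMMs Multiplies Matrices Modulo Any m

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki scheme II forms a matrix product modulo $m$ by applying tables to the entries, issuing low-precision GEMMs, and adding the results with integer weights. Mazumder, Calotoiu and Hoefler define the least number of GEMMs as a rank over the format's alphabet, and study it at the moduli that FP64 needs. We determine its order of growth. Over every fixed alphabet containing $0$ and $1$, the rank is $\Theta(\log m)$ for all $m$. Over the integers in $[-s,s]$, with $s$ large in terms of $\varepsilon$, the rank at every prime $p$ lies between $(2-\varepsilon)\log_s p-1$ and $(4+\varepsilon)\log_s p+1$. The forms come from evaluation and interpolation on curves over $\mathbb Q$ of large genus, whose functions have integer Taylor series at many rational points. The results are asymptotic and concern the GEMM count only. They change no count for FP64.

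## I. Introduction

Ozaki II [1] reduces an exact integer matrix product to products modulo coprime integers. A narrow format can handle only a few moduli with one GEMM each, so the FP8 and FP4 schemes spend several GEMMs on a modulus [2], [3], [4]. Mazumder, Calotoiu and Hoefler [5] place these schemes in one family. Its basic quantity is $\operatorname{rank}_S(m)$, the fewest GEMMs over an alphabet $S$ whose weighted sum is the product modulo $m$.

Their lower bounds on this rank grow like $\log m$. At a fixed alphabet, their schoolbook forms cost about $(\log m)^2$ at primes, and their Toom forms reach only finitely many moduli (Example 1). Nesting Toom's method [6, §4.3.3] gives $O(\log m\log\log m)$ at primes, and we know of no better earlier bound. We ask whether a fixed format must pay a growing number of GEMMs per bit of the modulus.

It need not. Toom's method fails because few integer polynomials are small at many integers. We replace the line by a curve with many rational points, as Chudnovsky and Chudnovsky did over finite fields [7]. Over $\mathbb Q$ there is a further requirement: the numbers to be multiplied must remain bounded integers as the curve grows.

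### A. Contributions

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $s\ge1$ and $m\ge2$ and every alphabet $S\supseteq\{0,1,\dots,s\}$,*
$$\frac{\log m}{\log|S|}\ \le\ \operatorname{rank}_S(m)\ \le\ C\left\lceil\frac{\log m}{\log(s+1)}\right\rceil .$$
*In particular, $\operatorname{rank}_S(m)=\Theta(\log m)$ for every fixed $S$ containing $0$ and $1$.*

**Theorem 2.** *For every $\varepsilon>0$ there is an $s_0$ such that, for every integer $s\ge s_0$, every alphabet $S\supseteq\{-s,\dots,s\}$ and every prime $p$,*
$$\frac{2\log p}{\log|S|}-1\ \le\ \operatorname{rank}_S(p)\ \le\ (4+\varepsilon)\frac{\log p}{\log s}+1 .$$

The upper bounds are new, and the lower bounds are essentially those of [5]. It follows that the optimum of the scheme-selection program of [5] is linear in the precision, given exact accumulators and an epilogue of logarithmic width (Corollary 7).

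## II. Background

### A. Forms

An **alphabet** is a finite set $S$ of integers. Following [5], a **form of rank $r$ modulo $m$ over $S$** consists of tables $\alpha_k,\beta_k:\mathbb Z/m\to S$ and integer weights $\lambda_k$ with
$$\sum_{k=1}^r\lambda_k\,\alpha_k(t)\,\beta_k(u)\equiv tu\pmod m\qquad\text{for all }t,u. \tag{1}$$
The least such $r$ is $\operatorname{rank}_S(m)$. Applying the tables entrywise to integer matrices $A,B$ gives matrices $U_k,V_k$ over $S$ with $\sum_k\lambda_kU_kV_k\equiv AB$, at every inner dimension. For $S=\{0,1\}$, (1) writes the multiplication table of $\mathbb Z/m$ as a combination of $r$ combinatorial rectangles.

We use two rules.

- **Coprime factors.** For coprime $m,m'$, the Chinese Remainder Theorem gives $\operatorname{rank}_S(mm')\le\operatorname{rank}_S(m)+\operatorname{rank}_S(m')$.
- **Change of alphabet.** If every member of $S'$ is a combination of $c$ members of $S$ with fixed integer coefficients, then $\operatorname{rank}_S(m)\le c^2\operatorname{rank}_{S'}(m)$.

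The lower bounds have short proofs. Setting $u=1$ in (1) shows that the values $\alpha_k(t)$ determine $t$, so $|S|^r\ge m$.

At a prime $p$, let $j$ be largest with $|S|^j<p$, and suppose $r\le2j$. Split the indices into two sets of size at most $j$. Some $t\ne t'$ have equal $\alpha_k$ on the first set, and some $u\ne u'$ have equal $\beta_k$ on the second. Then (1) gives $(t-t')(u-u')\equiv0$, which is impossible. Hence $r\ge2j+1\ge2\log p/\log|S|-1$.

**Example 1.** A schoolbook form with $\ell$ limbs modulo a prime $p>|S|$ has rank $\ell^2\ge(\log p/\log|S|)^2$.

A Toom form evaluates an integer polynomial of degree below $\ell$ at $2\ell-2$ integers, and the values must lie in $S\subseteq[-\rho,\rho]$. The difference of two points divides the difference of their values, so points more than $2\rho$ apart give equal values. If $\ell>4\rho+2$, any two points have a third that is this far from both, and the polynomial is constant. Toom forms therefore reach no modulus above $|S|^{4\rho+2}$.

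### B. Results Used

Write $\Phi^j$ for the $j$th iterated Frattini subgroup of a pro-2 group. We use four published results.

**(R1) Golod–Shafarevich** [8, Thm. 3.1]. Let $\Pi$ be a free pro-2 group of rank $d$, and take finitely or countably many relators $r_i\in\Phi^{j_i}(\Pi)$. If $1-d\tau+\sum_i\tau^{2^{j_i}}<0$ for some $\tau\in(0,1)$, the quotient of $\Pi$ by these relators is infinite. This form follows because members of $\Phi^j(\Pi)$ have Zassenhaus degree at least $2^j$.

**(R2) Fundamental groups** [9, Exp. XIII]. Let $\Sigma\subset\mathbb P^1(\mathbb Q)\setminus\{0\}$ be finite and nonempty. The pro-2 fundamental group of $\mathbb P^1_{\overline{\mathbb Q}}\setminus\Sigma$, based at $0$, is free of rank $|\Sigma|-1$. If the points of $\Sigma\cup\{0\}$ stay distinct modulo an odd prime $\ell$, the inertia groups at $\ell$ act trivially on it.

**(R3) Néron models** [10, §7.2, Cor. 2]. Let $\mathcal J$ be the Néron model over $\mathbb Z$ of an abelian variety $J$ over $\mathbb Q$. Let $V$ be a discrete valuation ring of characteristic zero whose maximal ideal is generated by a prime number. Then $\mathcal J(V)=J(\operatorname{Frac}V)$.

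**(R4) Bost's bound** [11, Appendix]. Let $Y$ be a smooth projective geometrically connected curve over $\mathbb Q$ of genus $g\ge1$. Let $\Omega\subset H^0(Y,\Omega^1)$ be the lattice of invariant differentials on the Néron model of its Jacobian $J$. For the Euclidean norm $|\eta|^2=\frac i2\int_{Y(\mathbb C)}\eta\wedge\bar\eta$ on $\Omega\otimes\mathbb R$, its covolume is at most $(2\pi^2)^{g/2}<5^g$.

To derive this form of (R4), use the normalization of [11, §2.3]. The Faltings height of $J$ over $\mathbb Q$ is $\frac g2\log\pi-\log\operatorname{covol}\Omega$. It is at least the stable height, which Bost bounds below by $-\frac g2\log2\pi$.

## III. Forms Built from Curves

We define the curves in III-A and express products through Taylor coefficients in III-B. We then count the functions with small coefficients (III-C) and construct the curves (III-D).

### A. Integral Covers

Put
$$a=16\cdot200!,\qquad \Sigma=\Big\{\frac1a,\frac2a,\dots,\frac{200}a,\infty\Big\},\qquad \Delta(x)=\prod_{i=1}^{200}\Big(1-\frac{ax}i\Big)\in\mathbb Z[x].$$
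An **integral cover** of degree $n$ is a Galois extension $F/\mathbb Q(x)$ of degree $n$ with three properties:

- $F\subset\mathbb Q((x))$;
- $F$ is unramified outside $\Sigma$;
- the integral closure $\mathcal O$ of $\mathbb Z[x]$ in $F$ lies in $\mathbb Z[[x]]$.

Write $G$ for its Galois group and $X$ for its smooth projective curve, which is geometrically connected. The conjugates of $f\in\mathcal O$,
$$\sigma f=\sum_{j\ge0}f_{\sigma,j}\,x^j\qquad(\sigma\in G),$$
are its Taylor series at the $n$ points above $x=0$. They have integer coefficients and converge for $|x|<1/a$. These coefficients will be the tables of our forms.

**Proposition 3.** *There is a residue class $\Theta$ of positive integers with the following property. For every $\theta\in\Theta$, every prime $p$ and every power of two $n$, some integral cover of degree $n$ has a single place above $x=\theta$, with a residue field $E$ of degree $n$ in which $p$ splits completely.*

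The proof is in III-D. For $f\in\mathcal O$, write $f(\theta)$ for its image in the ring of integers of $E$.

Let $\mathcal O_D$ be the group of $f\in\mathcal O$ such that $f/x^D$ has no pole above $x=\infty$. Define
$$\|f\|=\max\{|f(P)|:P\in X(\mathbb C),\ |x(P)|\le1\},\qquad \mathcal B_D(R)=\{f\in\mathcal O_D:\|f\|\le R\}.$$
Then $\mathcal O_D\mathcal O_{D'}\subseteq\mathcal O_{D+D'}$ and $\|fh\|\le\|f\|\,\|h\|$. For $n=1$, $\mathcal O_D$ is the group of integer polynomials of degree at most $D$.

### B. Products from Taylor Coefficients

Write $J_Df=(f_{\sigma,j})_{\sigma\in G,\,0\le j\le D}\in\mathbb Z^{n(D+1)}$.

**Lemma 4.** *Let $F$ be an integral cover of degree $n$, and let $f\in\mathcal O_D$.*

1. *$|f_{\sigma,j}|\le a^j\|f\|$ for all $\sigma$ and $j$, and $\|f\|\le4(6a)^D\,|J_Df|_\infty$.*
2. *$J_D$ maps $\mathcal O_D$ injectively onto a direct summand of $\mathbb Z^{n(D+1)}$.*
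3. *In the setting of Proposition 3, if $0<\|f\|<\theta$, then $0<|N_{E/\mathbb Q}f(\theta)|\le(\|f\|\theta^D)^n$.*

*Proof.* (1) The first bound is Cauchy's. For the second, let $M(r)$ be the maximum of $|f|$ above the circle $|x|=r$, so that $\|f\|=M(1)$. The maximum principle for $f/x^D$ shows that $M(r)/r^D$ is nonincreasing.

Put $r=1/(2a)$. Cauchy's bound gives $|f_{\sigma,j}|\le M(r)r^{-j}$. Splitting each series after degree $D$, we obtain
$$3^{-D}M(r)\le M(r/3)\le2|J_Df|_\infty+\tfrac12\,3^{-D}M(r).$$
Hence $M(r)\le4\cdot3^D|J_Df|_\infty$. Finally, $M(1)\le(2a)^DM(r)$.

(2) Injectivity follows from (1). It remains to show that if a prime $\ell$ divides $J_Df$, then $f/\ell\in\mathcal O_D$.

The $i$th elementary symmetric function $e_i$ of the conjugates of $f$ lies in $\mathbb Z[x]$ and has degree at most $iD$. It vanishes modulo $(\ell,x^{i(D+1)})$, so it is divisible by $\ell$. Thus $(\sigma f)^n=0$ in $\mathbb F_\ell[[x]]$, and every $\sigma f$ lies in $\ell\mathbb Z[[x]]$. It follows that $e_i/\ell^i\in\mathbb Q[x]\cap\mathbb Z[[x]]=\mathbb Z[x]$, so $f/\ell$ is integral over $\mathbb Z[x]$.

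(3) The norm of $f(\theta)$ is $e_n(\theta)$, whose magnitude is at most $M(\theta)^n\le(\|f\|\theta^D)^n$. If $f(\theta)=0$, then $(x-\theta)^n$ divides $e_n$ in $\mathbb Z[x]$. The lowest nonzero coefficient of $e_n$ is then a multiple of $\theta^n$. But every coefficient has magnitude at most $\|f\|^n<\theta^n$. ∎

Let $\varphi:\mathcal O\to\mathbb Z/m$ be a ring homomorphism. By Lemma 4(2), its restriction to $\mathcal O_{2D}$ extends additively to $\mathbb Z^{n(2D+1)}$. So there are integers $w_{\sigma,j}$ such that, for all $f,h\in\mathcal O_D$,
$$\varphi(f)\,\varphi(h)\equiv\sum_{\sigma\in G}\ \sum_{j=0}^{2D}w_{\sigma,j}\sum_{i=0}^jf_{\sigma,i}\,h_{\sigma,j-i}\pmod m. \tag{2}$$
At fixed $D$ this identity has $O(n)$ products. To obtain a form, we must represent every class modulo $m$ by small functions, with $n$ of order $\log m$.

### C. Counting Small Functions

**Proposition 5.** *For every $D\ge404$ there is an $R_D$ such that every integral cover, of any degree $n$, satisfies*
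$$|\mathcal B_D(R)|\ge R^{(D-403)n}\qquad\text{for all }R\ge R_D .$$

*Proof.* The constants $c_1,c_2,\dots$ depend on $D$ only. The functions come from holomorphic differentials on a double cover of $X$.

*The double cover.* Put $b=D-200$ and
$$y=\prod_{i=1}^{2b}\sqrt{1+4ix}\ \in\ 1+x\mathbb Z[[x]].$$
Let $Y$ be the curve of $F(y)\subset\operatorname{Frac}\mathbb Z[[x]]$. It is a double cover of $X$ branched at $2bn$ points, so its genus is $g=2g_X-1+bn$. The Riemann–Hurwitz formula gives $2g_X-2\le199n$. Therefore
$$(D-201)n\le g\le Dn .$$
Let $\Omega$ be the lattice of (R4). Write each $\eta\in\Omega$ as
$$\eta=h\,dx=(h_++h_-/y)\,dx,\qquad h_\pm\in F,$$
and put $f_\pm=2\Delta h_\pm$. We claim that $f_+\in\mathcal O_{200}$ and $f_-\in\mathcal O_D$.

*Poles.* Both $h_+dx$ and $h_-dx/y$ are holomorphic on $Y$, and the first descends to $X$. At a point of ramification index $e$ above a root of $\Delta$, $dx$ vanishes to order $e-1$ and $\Delta$ to order $e$. At the other points with finite $x$, $dx$ is regular and nonzero on $X$, and $dx/y$ is regular and nonzero on $Y$. So $f_\pm$ have no poles at finite $x$.

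Above infinity $dx$ has a pole, so $h_+$ and $h_-/y$ are bounded there. Thus $f_+=O(x^{200})$ and $f_-=O(x^D)$.

*Integrality.* Fix a prime $\ell$, and let $V_\ell$ be the localization of $\mathbb Z[[x]]$ at the prime ideal $(\ell)$. This is a discrete valuation ring with uniformizer $\ell$, and it is stable under $d/dx$.

Embed $Y$ in its Jacobian using a rational point above $0$. Each automorphism $\sigma$ of $F(y)/\mathbb Q(x)$ defines a point of $Y$ over $\operatorname{Frac}V_\ell$. By (R3), this extends to a $V_\ell$-point of the Néron model. Pulling $\eta$ back along that point and contracting with $d/dx$ shows that $\sigma h\in V_\ell$.

Now $2h_+$ is the sum of two conjugates of $h$, and $2h_-$ is $y$ times their difference. Hence all conjugates of $f_\pm$ lie in $V_\ell$. Their elementary symmetric functions lie in $\mathbb Q[x]\cap V_\ell$ for every $\ell$, and so in $\mathbb Z[x]$. This proves the claim.

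*Size.* Let $r=\min\{1/a,\,1/(8b)\}$. The disc $|x|<r$ has $2n$ disjoint copies in $Y(\mathbb C)$. Writing $\sigma h=\sum_jh_{\sigma,j}x^j$ and integrating over these copies gives
$$|\eta|^2\ge\pi\sum_\sigma\sum_{j\ge0}|h_{\sigma,j}|^2\,\frac{r^{2j+2}}{j+1}.$$
The series $\Delta$ and $y$ do not depend on the cover. So the integer vector
$$v(\eta)=(J_{200}f_+,\ J_Df_-)$$
has Euclidean norm at most $c_1|\eta|$. By Lemma 4(2), $v$ is injective.

*Counting.* Let $T\ge5$ be an integer. The ball $|\eta|\le T\sqrt g$ contains a cube of volume $(2T)^g$. By (R4) and Blichfeldt's principle, the ball contains at least
$$(T/5)^g\ge(T/5)^{(D-201)n}$$
points of $\Omega$. Their vectors $v(\eta)$ have $\ell^1$ norm at most $c_2Tn$.

Sort these points by the pair $(J_{200}f_+,\ \lfloor J_Df_-/T\rfloor)$. For integers $c,k\ge1$, the number of vectors in $\mathbb Z^k$ of $\ell^1$ norm at most $ck$ is at most $2^k\binom{ck+k}k\le(6c+6)^k$. So at most $(c_3T^{201})^n$ pairs occur, and one pair is shared by at least $(T^{D-402}/c_4)^n$ points.

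These points have the same $f_+$ and therefore distinct $f_-$. Subtract one of these $f_-$ from all of them. By Lemma 4(1), the differences lie in $\mathcal B_D(4(6a)^DT)$. Taking $T=\lfloor R/(4(6a)^D)\rfloor$ with $R$ large completes the proof. ∎

### D. Constructing the Covers

The covers are built by repeatedly adjoining square roots. At the prime $2$, a square root can shrink the disc on which a series converges. The next lemma bounds the number of conditions needed to keep that loss small.

Fix a prime $\ell$ with valuation $v$, normalized by $v(\ell)=1$. Let $\mathcal M_\ell(\rho)\subset\mathbb Q_\ell((x))$ be the fraction field of the ring of series in $\mathbb Q_\ell[[x]]$ that converge on the disc $\{z\in\mathbb C_\ell:v(z)>\rho\}$.

**Lemma 6.** *Suppose this disc contains no point of $\Sigma$. Let $F\subseteq F'\subset\mathbb Q((x))$ be finite extensions of $\mathbb Q(x)$, unramified outside $\Sigma$. Suppose $F'$ is generated over $F$ by square roots and $F\subset\mathcal M_\ell(\rho)$.*

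1. *If $\ell$ is odd, then $F'\subset\mathcal M_\ell(\rho)$.*
2. *If $\ell=2$ and $k\ge1$, some subgroup of $\operatorname{Gal}(F'/F)$ with at most $k-1$ generators has its fixed field in $\mathcal M_2(\rho+2/k)$.*

*Proof.* The series with constant term $1$ that converge and have no zero on the disc form the group
$$U=\Big\{1+\sum_{j\ge1}u_jx^j:\ u_j\in\mathbb Q_\ell,\ v(u_j)\ge-\rho j\Big\}.$$
An element $f\in F^\times$ is algebraic over $\mathbb Q(x)$, so it has finitely many zeros and poles in the disc. By Weierstrass preparation it factors uniquely as $f=ru$, where $u\in U$ and $r\in\mathbb Q_\ell(x)$ has all its finite zeros and poles in the disc. The map $f\mapsto u$ is a homomorphism.

Suppose $f$ is a square in $F'$. Since $F'$ is unramified over the disc, these zeros and poles have even order. So $r$ is a constant times a square. The constant is itself a square, because $f$ and $u$ are squares in $\mathbb Q_\ell((x))$. Hence $\sqrt f\in\mathbb Q_\ell(x)\sqrt u$.

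For odd $\ell$, the binomial coefficients $\binom{1/2}i$ are $\ell$-integral, so $\sqrt u\in U$. This proves (1).

Let $\ell=2$, and let $U_k$ consist of the $u\in U$ with $u\equiv1\pmod{x^k}$. We have $v\big(\binom{1/2}i\big)\ge-2i$. For $u\in U_k$, only the terms with $i\le j/k$ contribute to the coefficient of $x^j$ in $\sum_i\binom{1/2}i(u-1)^i$. That coefficient therefore has valuation at least $-(\rho+2/k)j$. Thus $\sqrt f\in\mathcal M_2(\rho+2/k)$ whenever $u\in U^2U_k$.

The group $U/U_k$ has a filtration with $k-1$ quotients isomorphic to $\mathbb Z_2$, so $|U/U^2U_k|\le2^{k-1}$. The condition $u\in U^2U_k$ therefore defines a subspace of codimension at most $k-1$ in the Kummer group $(F^\times\cap F'^{\times2})/F^{\times2}$. Its annihilator is the required subgroup. ∎

*Proof of Proposition 3.* We impose three families of relators on a free pro-2 group, and then show that the quotient is infinite.

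*Step 1: rational points above $0$.* Let $M\subset\overline{\mathbb Q}((x))$ be the maximal pro-2 extension of $\overline{\mathbb Q}(x)$ unramified outside $\Sigma$. By (R2), $\Pi=\operatorname{Gal}(M/\overline{\mathbb Q}(x))$ is free on generators $g_1,\dots,g_{200}$. The absolute Galois group $G_{\mathbb Q}$ acts on the coefficients of series, and $\operatorname{Gal}(M/\mathbb Q(x))=\Pi\rtimes G_{\mathbb Q}$.

The fixed field of $\Phi(\Pi)$ is generated by the series $\sqrt{1-ax/i}$, which have rational coefficients. So $G_{\mathbb Q}$ acts trivially on $\Pi/\Phi(\Pi)$, and its image in $\operatorname{Aut}\Pi$ is a pro-2 group.

By (R2), this image is the Galois group of an extension of $\mathbb Q$ unramified at all primes above $200$. The quadratic subfields of that extension lie in the field generated by $\sqrt{-1}$ and the square roots of the $46$ primes below $200$. The image thus has $47$ topological generators $\gamma_1,\dots,\gamma_{47}$.

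Let $\Gamma_0$ be the quotient of $\Pi$ by the $9400$ relators $g_i^{-1}\gamma_j(g_i)$, all of which lie in $\Phi(\Pi)$. The projection $\Pi\to\Gamma_0$ is invariant under each $\gamma_j$, and hence under $G_{\mathbb Q}$. It therefore extends to a homomorphism on $\Pi\rtimes G_{\mathbb Q}$ that is trivial on $G_{\mathbb Q}$. Consequently every quotient $\Gamma$ of $\Gamma_0$ is the Galois group of an extension $L(\Gamma)/\mathbb Q(x)$ that lies in $\mathbb Q((x))$ and is unramified outside $\Sigma$.

*Step 2: integer coefficients.* We construct successive quotients $\Gamma_j$ such that the fixed field $F_j$ of $\Phi^j(\Gamma_j)$ in $L(\Gamma_j)$ lies in $\mathcal M_2(-2^{2-j})$. This holds for $F_0=\mathbb Q(x)$. The discs involved avoid $\Sigma$, because $i/a$ has 2-adic valuation at most $-4$.

Given $\Gamma_j$, apply Lemma 6(2) with $k=2^j$ to $F_j$ and the fixed field of $\Phi^{j+1}(\Gamma_j)$. Lift the resulting generators, at most $2^j-1$ in number, to $\Phi^j(\Pi)$. Impose them as relators to obtain $\Gamma_{j+1}$. Then
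$$F_{j+1}\subset\mathcal M_2(-2^{2-j}+2^{1-j})=\mathcal M_2(-2^{1-j}),$$
as required.

Let $\Gamma_\infty$ be the quotient by all these relators. Every finite subextension of $L(\Gamma_\infty)$ lies in some $F_j$, so $L(\Gamma_\infty)\subset\mathcal M_2(0)$. For odd $\ell$, the open unit disc avoids $\Sigma$, and Lemma 6(1) along the Frattini series gives $L(\Gamma_\infty)\subset\mathcal M_\ell(0)$.

Let $f\in L(\Gamma_\infty)$ be integral over $\mathbb Z[x]$. For every $\ell$, it has no pole on the $\ell$-adic open unit disc and is bounded there by $1$. Its coefficients thus lie in every $\mathbb Z_\ell$. So every finite Galois subextension of $L(\Gamma_\infty)$ is an integral cover.

*Step 3: the place above $\theta$.* Fix distinct primes $\ell_1,\dots,\ell_{200}$ above $200$. Let $\Theta$ consist of the positive integers $\theta$ with
$$1-a\theta/i\equiv\ell_i\pmod{\ell_i^2}\qquad(1\le i\le200).$$
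For $j\ne i$ we have $1-a\theta/j\equiv1-i/j\not\equiv0\pmod{\ell_i}$. Hence no nonempty product of distinct numbers $1-a\theta/i$ is a rational square.

Every quadratic subextension of $L(\Gamma_\infty)$ is generated by the square root of a nonempty product of distinct factors $1-ax/i$. The place $x=\theta$ splits in none of them. Its decomposition group therefore lies in no maximal subgroup, and must equal $\Gamma_\infty$. The place is unramified, so its residue field is a Galois extension of $\mathbb Q$ with group $\Gamma_\infty$.

A decomposition group at $p$ in this residue field is a pro-2 quotient of $G_{\mathbb Q_p}$. It has at most three generators, since $|\mathbb Q_p^\times/\mathbb Q_p^{\times2}|\le8$. Impose these as three more relators, and call the quotient $\Gamma$. In the corresponding residue field, $p$ splits completely.

*Step 4: $\Gamma$ is infinite.* At $\tau=1/100$,
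$$1-200\tau+3\tau+9400\tau^2+\sum_{j\ge1}(2^j-1)\tau^{2^j}<-0.03+0.0002<0 .$$
So $\Gamma$ is infinite by (R1). An infinite pro-2 group has an open normal subgroup of index $n$ for every power of two $n$. The fixed field of such a subgroup is the required cover. ∎

## IV. Instantiation

It remains to represent every residue class by small functions. We use two facts in both proofs.

First, suppose that $R>2\cdot3^D$ and $2R<\theta\le3R$. By Lemma 4(3), distinct $f,f'\in\mathcal B_D(R)$ satisfy
$$0<|N_{E/\mathbb Q}(f-f')(\theta)|<R^{(D+2)n}. \tag{3}$$
Such a $\theta$ exists in $\Theta$ once $R$ exceeds an absolute constant.

Second, let $\nu$ be a probability distribution on $\mathbb Z/m$, and put $\hat\nu(z)=\sum_w\nu(w)e^{2\pi izw/m}$. Suppose that $\mu_1,\dots,\mu_k\in\mathbb Z/m$ satisfy
$$\sum_{z\ne0}\ \prod_{i=1}^k|\hat\nu(\mu_iz)|^2<1. \tag{4}$$
Then every class equals $\sum_i\mu_i(w_i-w_i')$ for some $w_i,w_i'$ in the support of $\nu$. Indeed, when these are drawn independently from $\nu$, Fourier inversion gives every class a positive probability.

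### A. Every Modulus

*Proof of Theorem 1.* Suppose first that $m=p^e$. Put $D=404$, and let $R$ exceed a sufficiently large absolute constant $R_*$. Let $n$ be the least power of two with $R^n\ge m$. Choose $\theta\in\Theta\cap(2R,3R]$ and the cover of Proposition 3. By Proposition 5, $\mathcal B=\mathcal B_D(R)$ has at least $R^n$ members.

*A well-spread subset.* Consider the ideals $\mathfrak a$ of $E$ that are products of primes above $p$ and have norm $N\mathfrak a\le R^{407n}$. Call $\mathfrak a$ **heavy** if some class modulo $\mathfrak a$ contains $f(\theta)$ for at least $|\mathcal B|(N\mathfrak a)^{-1/500}$ members $f$ of $\mathcal B$. The unit ideal is heavy.

Take a heavy $\mathfrak a$ of largest norm, and let $\mathcal B'\subseteq\mathcal B$ be the members in such a class. Then $|\mathcal B'|\ge R^{n(1-407/500)}>1$. So (3) gives $N\mathfrak a<R^{406n}$.

There are $n$ primes above $p$, each of norm $p$. Let $\mathfrak p$ be one whose exponent $b$ in $\mathfrak a$ is least. Then $p^b\le R^{406}$. Define $\psi:\mathcal O\to\mathbb Z_p$ by evaluating at $\theta$ and completing at $\mathfrak p$, and put $\varphi=\psi\bmod m$.

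Fix $f_*\in\mathcal B'$. Let $\nu$ be the distribution of $\psi(f-f_*)/p^b\bmod m$ for uniform $f\in\mathcal B'$. For $1\le j\le e$, two such values agree modulo $p^j$ exactly when the corresponding $f(\theta)$ agree modulo $\mathfrak a\mathfrak p^j$. That ideal has norm at most $R^{407n}$, so it is not heavy, by the choice of $\mathfrak a$. Each of its classes therefore holds fewer than $|\mathcal B'|p^{-j/500}$ members of $\mathcal B'$. Hence two independent draws from $\nu$ agree modulo $p^j$ with probability below $p^{-j/500}$.

*Representing every class.* If $z$ has additive order $p^j$ and $\mu$ is uniform in $\mathbb Z/m$, the mean of $|\hat\nu(\mu z)|^2$ equals this probability. With $1000$ independent uniform multipliers, the left side of (4) has mean at most
$$\sum_{j=1}^ep^j\,p^{-2j}<1 .$$
Fix multipliers $\mu_1,\dots,\mu_{1000}$ that satisfy (4). Every multiple of $p^b$ in $\mathbb Z/m$ then has the form $\sum_i\mu_i\varphi(f^{(i)})$, where each $f^{(i)}$ is a difference of two members of $\mathcal B'$.

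Put $\mu_0=1$, and let $f^{(0)}$ be the integer in $[0,p^b)$ that supplies the remainder. We obtain, for every $t\in\mathbb Z/m$,
$$t=\sum_{i=0}^{1000}\mu_i\,\varphi(f^{(i)}),\qquad f^{(i)}\in\mathcal B_D(R^{406}).$$
Fix one such representation for each $t$.

*The form.* Multiply the representations of $t$ and $u$, and apply (2) to each of the $1001^2$ terms. This gives a form of rank $O(n)$. Its tables are Taylor coefficients of order at most $2D$. By Lemma 4(1), they have magnitude at most $a^{2D}R^{406}\le R^{407}$.

If $s>R_*^{407}$, take $R=s^{1/407}$, and write each table as a difference of two tables in $\{0,\dots,s\}$. If $s$ is smaller, take $R=2R_*$, and expand each table in a bounded number of signed binary digits. In both cases the rank is $O(\lceil\log m/\log(s+1)\rceil)$, with an absolute constant.

*General $m$.* Factor $m$ into prime powers. Repeatedly merge two factors whose product is at most $s+1$. Among the resulting factors, those that are at most $s+1$ have rank one, and at most one of them is at most $\sqrt{s+1}$. So they contribute at most $1+2\log m/\log(s+1)$ in total.

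Every other factor is a prime power $q>s+1$, of rank $O(\log q/\log(s+1))$. Adding over the coprime factors proves the upper bound. The lower bound was proved in II-A. ∎

### B. Prime Moduli and Wide Alphabets

At a prime, one function can represent each class, and almost all of its coefficients carry information.

*Proof of Theorem 2.* Fix an integer $\kappa\ge1000$. Throughout, $s$ is large in terms of $\kappa$.

Suppose first that $p<s^{\kappa^2}$. If $p\le s$, the rank is one. Otherwise write each class with $\ell\le2\kappa^2$ digits in base $\lceil\sqrt s\rceil$, taking $\ell$ least, and evaluate the digit polynomial at $0,\dots,2\ell-2$. The values are $O_\kappa(\sqrt s)$, so they lie in $S$. The interpolation denominators are prime to $p$. This form has rank $2\ell-1\le4\log p/\log s+1$.

Now let $p\ge s^{\kappa^2}$. Put $R=s^{\kappa/(\kappa+2)}$ and $L=\log p/\log R$. Choose a power of two $n$ with $\kappa^2\le L/n<2\kappa^2$, and set
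$$D=\lfloor L/n\rfloor-2,\qquad D'=812\kappa+403\le D .$$
Then $R^{(D+2)n}\le p<R^{(D+3)n}$.

Choose $\theta\in\Theta\cap(2R,3R]$ and the cover of Proposition 3. Define $\varphi:\mathcal O\to\mathbb Z/p$ by evaluating at $\theta$ and reducing modulo a prime above $p$. By (3), $\varphi$ is injective on $\mathcal B_D(R)$. Proposition 5 shows that the sets
$$\mathcal A=\varphi(\mathcal B_D(R)),\qquad \Xi=\varphi\big(\mathcal B_{D'}(R^{1/\kappa})\big)$$
satisfy $|\mathcal A|>pR^{-406n}$ and $|\Xi|\ge R^{812n}$.

Let $\nu$ be uniform on $\mathcal A$. Parseval's identity gives $\sum_z|\hat\nu(z)|^2=p/|\mathcal A|$. Since $\xi\mapsto\xi z$ is injective for $z\ne0$,
$$\frac1{|\Xi|}\sum_{\xi\in\Xi}\ \sum_{z\ne0}|\hat\nu(z)|^2\,|\hat\nu(\xi z)|^2\le\frac{(p/|\mathcal A|)^2}{|\Xi|}<1 .$$
So (4) holds with multipliers $1$ and $\xi=\varphi(h)$, for some $h\in\mathcal B_{D'}(R^{1/\kappa})$. Every class is therefore the image of a single function
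$$f=(f_1-f_2)+h(f_3-f_4)\ \in\ \mathcal B_{D+D'}(4R^{1+1/\kappa}),$$
with $f_1,\dots,f_4\in\mathcal B_D(R)$.

Apply (2) with $D+D'$ in place of $D$. For each $\sigma$, it requires coefficients of the product of two Taylor polynomials of degree at most $2(D+D')$. Obtain these by evaluating both polynomials at $0,1,\dots,4(D+D')$ and interpolating. The denominators are again prime to $p$. By Lemma 4(1), the evaluations have magnitude $O_\kappa(R^{1+1/\kappa})$, which is at most $R^{1+2/\kappa}=s$.

The rank is at most
$$(4D+4D'+1)\,n\le\Big(4+\frac{4D'+1}{\kappa^2}\Big)L=\big(4+O(1/\kappa)\big)\frac{\log p}{\log s}.$$
Taking $\kappa$ large proves the upper bound. The lower bound was proved in II-A. ∎

### C. The Scheme-Selection Program

In [5], $Q^\star$ is the least total rank of forms at coprime moduli whose product exceeds $2KB_AB_B$. Here $K$ is the inner dimension, and $B_A,B_B\ge1$ bound the integer operands. The accumulators must be exact up to a bound $\Lambda$, and the weighted sums of the epilogue up to a bound $\Lambda_{\mathrm{ep}}$. Put $w=\log_2(2KB_AB_B+1)$.

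**Corollary 7.** *There is an absolute constant $c$ with the following property. If $S$ contains $0$ and $1$, $\Lambda\ge K$ and $\Lambda_{\mathrm{ep}}\ge cw^3$, then with the reduce-then-combine epilogue of [5],*
$$w/\log_2|S|\ \le\ Q^\star\ \le\ cw .$$

*Proof.* Take the shortest initial run of primes whose product exceeds $2KB_AB_B$. By Chebyshev's estimate each prime is $O(w)$, so their logarithms sum to $O(w)$. Use the binary form of Theorem 1 at each prime, with one accumulator per GEMM. Every accumulator stays at most $K$. After the outputs and weights are reduced modulo $p$, the epilogue's sum is $O(p^2\log p)=O(w^3)$.

The lower bound follows from $|S|^r\ge m$ at each modulus. ∎

If the epilogue is wide enough, Theorem 1 gives the same order with a single modulus, such as a power of two.

## V. Related Work

### A. The Ozaki Schemes

The definition of a form, its rank and the selection program are due to [5]. That paper and AWE [4] find forms at small moduli by search, reaching $59$ FP4 GEMMs for FP64 at $K=2^{14}$. Theorem 1 shows that the counting bound of [5] has the right order at every fixed alphabet containing $0$ and $1$. Theorem 2 shows that its bound at primes is asymptotically within a factor $2+\varepsilon$ of the truth on wide integer alphabets.

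### B. Multiplication on Curves

Identity (2) is the Chudnovsky–Chudnovsky method [7], in its version with derivative evaluations (see [12]). That method multiplies in a large extension of a fixed finite field with linearly many products in the base field. Lifts to $\mathbb Z/p^e$ appear in [13], where the factors range over the whole coefficient ring. Here the characteristic is arbitrary and the factors must be bounded integers, which is the purpose of Proposition 5.

Codes from number fields [14] reuse small primes many times. A decoder built on them reduces each output modulo its own prime and then lifts the result. This is not a weighted sum modulo $m$, so it does not bound $\operatorname{rank}_S(m)$.

### C. Towers with Split Points

Whether a rational point can split completely in an infinite unramified tower of curves over a number field was long open [15, Problem 1.9]. Chenal [16] and Keller and Pagano [17] recently used the Golod–Shafarevich inequality to construct arithmetic surfaces with infinite étale fundamental group, and [17] gives such towers over $\mathbb Q$. The existence of split towers, and the idea in Step 1 of killing the Galois action, belong to that work. We prove Proposition 3 directly because we also need an inert fiber in which a prescribed prime splits, with constants independent of that prime.

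Imposing decomposition groups and relators of growing depth follows Hajir, Maire and Ramakrishna [18]. The choice of a maximal heavy ideal adapts the density-restoring argument of [19]. Averaging over dilates is a standard step in sum-product estimates [20].

## VI. Limitations

### A. No FP64 Count Changes

The constants involve powers of $a=16\cdot200!$, and we have not tried to reduce them. The forms improve none of the counts in [4], [5]. Theorem 2 needs alphabets far wider than current formats.

### B. The Tables Are Not Shown to Be Cheap

Rank charges for GEMMs and treats the tables as free. Our tables come from counting arguments, and we give no way to construct or evaluate them in time polynomial in $\log m$. This matters less in Corollary 7, where each table has only $O(w)$ entries.

### C. A Factor of Two Remains at Primes

We do not determine the leading constant in Theorem 2. The gap comes from multiplying Taylor polynomials, which takes about two products per coefficient. Evaluating at $2D+1$ fully rational fibers would avoid that cost, but our covers provide only one such fiber.

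### D. The Identity Holds Only Modulo $m$

The decompositions without residues in [4] ask for equality in (1) over $\mathbb Z$. Our method would need a rational point of large height in place of the homomorphism $\varphi$, and we do not construct one. We leave open whether the multiplication table of $b$-bit integers is an exact linear combination of $O(b)$ rectangles.

## VII. Conclusion

For every $m$, a matrix product modulo $m$ is one weighted sum of $O(\log m)$ products of binary matrices, each obtained by entrywise tables. This order is optimal for every fixed alphabet containing $0$ and $1$. On sufficiently wide integer alphabets and at primes, the leading constant lies between $2-\varepsilon$ and $4+\varepsilon$. The superlinear cost of limb constructions at a fixed format is therefore avoidable within the Ozaki II family.
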